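# Interactive Secure Aggregation over Ring Networks: The Communication Cost of Missing Pairwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological secure aggregation (TSA) over a $K$-user ring, each user must learn the sum of its two neighbors' inputs and nothing more. Zhang *et al.* [1] showed that with pairwise keys and one round of broadcasts, the optimal per-user communication rate is $2$ for $K\ge5$. Every key in their scheme is a *far* key, shared by two users who have no link. We ask what these keys are worth when the users may interact and all communication is counted, under perfect security against each single user.

For $K\ge4$, we determine the optimal communication and key rate region whenever the far keys total at most half an input length per user. In particular, *the optimal communication rate is $K/2$ with no keys, $(K-1)/2$ with unlimited keys between neighbors only, and $K/4$ with half an input length of far key per user.* With unlimited pairwise keys, interaction lowers the rate strictly below $2$ for every $K\ge5$. The optimum is $5/4$ for $K=5$ and $3/2$ for $K=6$. For $K\ge7$ it lies between $2-2/(K-2)$ and $2-2/K$, except that our upper bound is $2-1/K$ when the field size is odd and $K\equiv2\pmod4$. The converses cover nonlinear protocols with any number of rounds and any fixed speaking order.

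## 1 Introduction

In decentralized federated learning, each user repeatedly combines its model with those of its neighbors. Secure aggregation reveals the required sum while hiding its terms, usually through masks built from pairwise keys [2]. Its information-theoretic version demands perfect security and seeks the least communication and key material [3].

Topological secure aggregation (TSA) [4] poses this problem on a graph, with every user requesting the sum over its neighborhood. On a ring, keys from a trusted dealer permit communication rate $1$ [4]. The closest work to ours is that of Zhang, Yu, Li, Zhao and Caire [1]. They replaced the dealer by independent pairwise keys and proved that the optimal one-round rate is $1$ for $K=3,4$ and $2$ for $K\ge5$. For $K\ge4$ their scheme uses only keys between users at distance $2$. These are users who cannot talk to each other, and their common neighbor is precisely the party from whom the key must be hidden. The keys are taken as given in [1], with Diffie–Hellman exchange suggested as their source. Under perfect security, a question remains: *how much communication over the ring does it take to do without some or all of these keys?*

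The cost of creating keys has been characterized for a single sum on a complete network, by Yi *et al.* [5] for two-phase protocols and by Sun [6] for general interactive protocols. There, security against one user costs a bounded number of symbols per user. Private computation on sparse networks was studied in [7], [8], with emphasis on feasibility and randomness, and entropic lower bounds for three-party protocols were developed in [9]. These results do not determine the cost of $K$ overlapping sums on a ring.

**Contribution.** We formulate interactive TSA over rings, with separate budgets for keys between adjacent and non-adjacent users. We prove two lower bounds, and show that they are the exact region when the second budget is at most half an input length per user. Without far keys the per-user rate grows linearly in $K$, although each requested sum involves only two inputs one hop away. For unlimited pairwise keys, we show that the rate $2$ of [1] can always be beaten by interaction, but only by $\Theta(1/K)$.

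Our schemes use three known tools: routing a pad around an untrusted node, as in [8], the two-way relaying of Wu, Chou and Kung [10], and Vandermonde mixing of randomness [11]. Our converses start from the round-by-round chain rule familiar from secret key agreement [12], [13].

*Notation.* $[i:j]=\{i,\dots,j\}$ and $V_A=(V_k)_{k\in A}$. User indices are taken modulo $K$. An *arc* is a set of consecutive users. Entropies are in $q$-ary units.

## 2 Problem Statement

There are $K\ge4$ users on a ring, and the neighbors of user $k$ are $k\pm1$. User $k$ holds an input $W_k$, uniform on $\mathbb F_q^L$, and private randomness $Q_k$.

**Pairwise key model.** Users $i$ and $j$ share a key $S_{i,j}=S_{j,i}$, which may be constant. The key is *near* if they are neighbors and *far* otherwise. All inputs, private randomness and keys are finite-valued and mutually independent. The initial data of user $k$ is
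$$Z_k=\big(W_k,\,Q_k,\,(S_{k,j})_{j\ne k}\big).$$

**Communication protocol.** A protocol has finitely many steps. In step $t$, a user $\sigma(t)$ fixed in advance broadcasts a message $M_t$, which is heard by its two neighbors only. The view of user $k$ after step $t$ is
$$V_k^t=\big(Z_k,\ (M_s: s\le t,\ \sigma(s)\in\{k-1,k,k+1\})\big),$$
and $M_t$ is a function of $V_{\sigma(t)}^{t-1}$. Simultaneous broadcasts are included, since they can be listed in any order. Let $V_k$ be the final view of user $k$, and let $X_k$ collect all messages it sends. Recovery requires
$$H(W_{k-1}+W_{k+1}\mid V_k)=0\quad\text{for all }k.\tag{1}$$

**Security model.** Users are honest but curious and do not collude. We require
$$I\big(V_k;\,W_{[1:K]}\mid W_k,\,W_{k-1}+W_{k+1}\big)=0\quad\text{for all }k.\tag{2}$$

**Remark 1 (Protected inputs).** Constraint (2) protects all inputs, because interaction can carry information over many hops. In one round, $V_k$ involves no inputs besides $W_{k-1},W_k,W_{k+1}$, so (2) reduces to the constraint of [1].

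The communication and key rates per user are
$$R_X=\frac{\sum_kH(X_k)}{KL},\qquad R_{\rm near}=\frac{\sum_kH(S_{k,k+1})}{KL},\qquad R_{\rm far}=\frac{\sum_{\{i,j\}\text{ far}}H(S_{i,j})}{KL}.$$
A triple $(R_X,R_{\rm near},R_{\rm far})$ is *achievable* if, for every $\epsilon>0$, some protocol with some $L$ satisfies (1) and (2) and exceeds no coordinate by more than $\epsilon$. The achievable region is convex, since independent protocols can be run on parts of the inputs. For $K\ge5$, the scheme of [1] achieves $(2,0,1)$. We write $R_X^*$ for the least achievable $R_X$ when the key rates are unrestricted.

## 3 Main Results

**Theorem 1.** *For every $K\ge4$ and every prime power $q$, all achievable triples satisfy*
$$2R_X+(K-2)R_{\rm far}\ge K-1,\tag{3}$$
$$2R_X+R_{\rm near}+K R_{\rm far}\ge K.\tag{4}$$
*Conversely, every nonnegative triple with $R_{\rm far}\le1/2$ that satisfies (3) and (4) is achievable.*

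**Theorem 2.** *With unrestricted pairwise keys, $R_X^*=1,\ 5/4,\ 3/2$ for $K=4,5,6$, respectively, over every finite field. For $K\ge7$,*
$$2-\frac2{K-2}\ \le\ R_X^*\ \le\ \begin{cases}2-\dfrac1K,&\text{if $q$ is odd and }K\equiv2\pmod 4,\\[2mm] 2-\dfrac2K,&\text{otherwise.}\end{cases}\tag{5}$$

*Proof:* Section 4 gives the schemes and Section 5 gives the converses. All users send equally many symbols in our schemes, so both theorems also hold when $R_X$ is the largest individual rate. We draw three consequences.

*1) Cost of Missing Keys:* The corner points in Theorem 1 are
$$P_0=\Big(\frac K2,\,0,\,0\Big),\qquad P_1=\Big(\frac{K-1}2,\,1,\,0\Big),\qquad P_2=\Big(\frac K4,\,0,\,\frac12\Big).$$
Without far keys, a secret that users $k\pm1$ hide from user $k$ has to travel the long way around the ring. Each user relays about $K$ such secrets, and one broadcast can advance two of them in opposite directions. Theorem 1 shows that no further coding across secrets helps, and that unlimited near keys save only half a symbol.

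*2) Value of Far Keys:* Time sharing between $P_2$ and $(2,0,1)$ extends the tradeoff up to an additive constant. For every $R_{\rm near}\ge0$ and $R_{\rm far}\in[0,1]$, the least achievable communication rate is
$$\frac K2\,(1-R_{\rm far})+\theta\qquad\text{for some }\theta\in[-1/2,\,2].$$
By (3), any protocol with $R_X\le2$ needs $R_{\rm far}\ge1-3/(K-2)$. On large rings, almost the entire key budget of [1] is therefore indispensable at that rate.

*3) Value of Interaction:* The one-round rate jumps from $1$ to $2$ at $K=5$. The interactive rate instead begins $1,5/4,3/2$ and tends to $2$ without reaching it. Outside the exceptional case of (5), $R_X^*=2-2/K+O(K^{-2})$.

## 4 Proposed Scheme

Each scheme begins with a *setup*, which is a protocol that does not use the inputs. Let $U_k$ be the view of user $k$ in the setup, excluding $W_k$. The setup defines masks $N_k\in\mathbb F_q^\ell$ such that
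$$N_k\ \text{ and }\ N_{k-1}+N_{k+1}\ \text{ are functions of }U_k,\quad\text{for all }k.\tag{6}$$
It *covers* user $k$ if $N_{k+1}$ is uniform and independent of $U_k$. By (6), it is equivalent to require this of $N_{k-1}$.

**Lemma 1.** *Suppose a setup covers $m\ge1$ users, broadcasts $c$ symbols in total, and uses $s_{\rm near}$ near and $s_{\rm far}$ far key symbols. Then*
$$\Big(1+\frac c{m\ell},\ \frac{s_{\rm near}}{m\ell},\ \frac{s_{\rm far}}{m\ell}\Big)$$
*is achievable.*

We illustrate the lemma first and prove it in Section 4.2.

### 4.1 Motivating Examples

**Example 1 ($K=4$, no keys).** User $2$ broadcasts a uniform symbol $a$, and user $3$ broadcasts an independent uniform symbol $b$. Then $U_0=b$ and $U_1=a$, while users $2$ and $3$ know both. The masks
$$(N_0,N_1,N_2,N_3)=(b,\,a,\,-b,\,-a)$$
satisfy (6) and cover users $0$ and $1$. Lemma 1 gives $P_0=(2,0,0)$. ◊

**Example 2 ($K=5$).** Let the far keys $a=S_{1,3}$ and $b=S_{0,3}$ be uniform symbols. User $3$ broadcasts $a+b$. The views, masks and mask sums are as follows.

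| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $U_k$ | $b$ | $a$ | $a+b$ | $(a,b)$ | $a+b$ |
| $N_k$ | $-b$ | $a$ | $a+b$ | $-a$ | $-a-b$ |
| $N_{k-1}+N_{k+1}$ | $-b$ | $a$ | $0$ | $0$ | $-a-b$ |

Condition (6) holds, and users $0,1,2,4$ are covered by a single broadcast. Lemma 1 gives $P_2=(5/4,0,1/2)$, which improves both the communication and the key rate of the one-round scheme. ◊

### 4.2 General Scheme

**Proof of Lemma 1.** Independent repetition of the setup scales $c,\ell,s_{\rm near},s_{\rm far}$ equally, so we may assume $q^\ell\ge K$. Identify $\mathbb F_q^\ell$ with $\mathbb F_{q^\ell}$, and choose distinct elements $\alpha_1,\dots,\alpha_K$ of this field. Run all $K$ rotations of the setup independently, and let $N_k^{(g)}$ be the mask of user $k$ in rotation $g$. Set $L=m\ell$ and
$$\bar N_k=\sum_{g=1}^K N_k^{(g)}\,(1,\alpha_g,\dots,\alpha_g^{m-1})\in\mathbb F_{q^\ell}^m\cong\mathbb F_q^L.$$
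User $k$ then broadcasts $W_k+\bar N_k$. Each user sends $c+L$ symbols, and the key rates are as stated.

*Recovery.* By (6), user $k$ can compute $\bar N_{k-1}+\bar N_{k+1}$. It subtracts this from the sum of its neighbors' final messages.

*Security.* Let $\bar U_k$ collect the setup views of user $k$. There are $m$ rotations that cover $k$. Given $\bar U_k$, all inputs, and all variables of the other rotations, the masks $N_{k+1}^{(g)}$ of these $m$ rotations are independent and uniform. Their Vandermonde matrix is invertible, so $\bar N_{k+1}$ is uniform under this conditioning. Hence the pair $(\bar U_k,\,W_{k+1}+\bar N_{k+1})$ is independent of $W_{[1:K]}$. The view $V_k$ is a function of this pair, $W_k$ and $W_{k-1}+W_{k+1}$. This proves (2). ∎

#### 4.2.1 Achievability of Theorem 1

**Two-way exchange [10].** Let $u_1,\dots,u_h$ be consecutive users, where $u_1$ knows $a\in\mathbb F_q^n$ and $u_h$ knows $b\in\mathbb F_q^n$. Put $\delta=h-1$, and treat entries with index outside $[1:n]$ as zero. In round $t\in[1:n+\delta]$, user $u_i$ broadcasts
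$$a_{t-i+1}+b_{t-h+i}.$$
We claim that before round $t$, user $u_i$ knows $a_s$ for $s\le t-i+1$ and $b_s$ for $s\le t-h+i$. This holds for $t=1$. It is preserved because $u_{i+1}$ can cancel the $b$-term of $u_i$'s message, and $u_{i-1}$ can cancel the $a$-term.

Thus all $h$ users learn $(a,b)$, at a cost of $h(n+\delta)$ symbols. The outer neighbors of $u_1$ and $u_h$ hear, respectively,
$$y_t=a_t+b_{t-\delta},\qquad y'_t=a_{t-\delta}+b_t,\qquad t\in[1:n+\delta].\tag{7}$$
In the three setups below, $a$ and $b$ are independent and uniform, unlisted masks are zero, and $n\to\infty$.

**The point $P_0$.** User $2$ draws and broadcasts $a$, and user $K-1$ draws and broadcasts $b$. If $K\ge5$, users $3,\dots,K-2$ then run the exchange. By (7), or directly when $K=4$, all of users $2,\dots,K-1$ learn $(a,b)$, whereas $U_0=b$ and $U_1=a$. The masks
$$N_0=b,\quad N_1=a,\quad N_2=-b,\quad N_{K-1}=-a$$
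satisfy (6) and cover users $0$ and $1$. Here $m=2$, $\ell=n$ and $c/n\to K-2$, so $R_X\to K/2$.

**The point $P_1$.** Let $a=S_{1,2}$ and $b=S_{K-2,K-1}$, and let users $2,\dots,K-2$ run the exchange. By (7), users $1$ and $K-1$ also learn $(a,b)$. User $0$ hears nothing. The masks
$$N_1=(a,b),\quad N_{K-1}=-(a,b)$$
satisfy (6) and cover user $0$. Here $m=1$, $\ell=s_{\rm near}=2n$ and $c/n\to K-3$, which gives $P_1$.

**The point $P_2$.** For $K=4$, take $a=S_{1,3}$ and $b=S_{0,2}$ with the masks of Example 1. No broadcast is needed and all four users are covered; this is the scheme of [1]. The case $K=5$ is Example 2.

For $K\ge6$, let $a=S_{1,3}$ and $b=S_{K-2,0}$, and let users $3,\dots,K-2$ run the exchange, so that $\delta=K-5$. These users learn $(a,b)$. The remaining views are
$$U_0=b,\quad U_1=a,\quad U_2=y,\quad U_{K-1}=y'.$$
The masks have one entry for each $t\in[\delta+1:n]$:
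$$N_0(t)=b_t,\qquad N_2(t)=-y_{t+\delta},\qquad N_{K-2}(t)=-b_t,$$
$$N_1(t)=a_t,\qquad N_{K-1}(t)=-y'_{t+\delta},\qquad N_3(t)=-a_t.$$
The mask sums needed by users $0,1,2,K-1$ have entries $-b_{t+\delta},\,-a_{t+\delta},\,0,\,0$, respectively. Hence (6) holds.

Users $0$ and $1$ are covered because $a$ and $b$ are independent. For $t\in[\delta+1:n]$, the symbol $a_t$ enters $y$ only through $a_t+b_{t-\delta}$, and the uniform symbol $b_{t-\delta}$ occurs nowhere else in $y$. So $N_1$ is independent of $y$, and user $2$ is covered. Symmetrically, user $K-1$ is covered. Here $m=4$, $\ell=n-\delta$, $s_{\rm far}=2n$ and $c/n\to K-4$, which gives $P_2$.

**Time sharing.** Given $R_{\rm near}\ge0$ and $0\le R_{\rm far}\le1/2$, let $\lambda=\min\{R_{\rm near},\,1-2R_{\rm far}\}$. Use $P_0,P_1,P_2$ with weights $1-2R_{\rm far}-\lambda$, $\lambda$ and $2R_{\rm far}$. This respects both key budgets and gives
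$$R_X=\tfrac12\,(K-KR_{\rm far}-\lambda),$$
which is the larger of the lower bounds (3) and (4).

#### 4.2.2 Achievability of Theorem 2

The point $P_2$ settles $K=4,5,6$. Let $K\ge7$ and $\ell=1$. As in [1], we use keys at distance $2$: let $Y_j=S_{j-1,j+1}$ be a uniform symbol for $j\in[1:K-1]$. Users forward a running sum of key differences. The sum telescopes and supplies users $1$ and $K-1$ with matching masks, although neither speaks in the setup.

Choose signs $\varepsilon_1,\dots,\varepsilon_{K-1}\in\{\pm1\}\subseteq\mathbb F_q$ with $\varepsilon_{j+2}=-\varepsilon_j$ for $j\in[1:K-3]$. Unless $q$ is odd and $K\equiv2\pmod4$, we can also arrange $\varepsilon_{K-1}=-\varepsilon_1$. Assume this first.

Put $F_1=0$. For $j=2,\dots,K-2$ in turn, user $j$ broadcasts
$$F_j=F_{j-1}+Y_{j+1}-Y_{j-1}=Y_j+Y_{j+1}-Y_1-Y_2.\tag{8}$$
The masks are
$$N_0=-\varepsilon_2Y_1,\qquad N_j=\varepsilon_jY_{j+1}\quad(1\le j\le K-2),\qquad N_{K-1}=\varepsilon_{K-1}(Y_{K-2}-F_{K-2}).$$
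User $0$ holds $Y_1$ and $Y_{K-1}$, and broadcasts $F_0=N_0+N_{K-2}$.

**Recovery.** Every user knows its own mask. Moreover,
$$N_{k-1}+N_{k+1}=\begin{cases}\varepsilon_1(Y_{K-1}-Y_1),&k=0,\\ \varepsilon_{k+1}(F_{k+1}-F_k),&1\le k\le K-3,\\ -\varepsilon_{K-1}F_{K-2},&k=K-2,\\ F_0,&k=K-1,\end{cases}$$
so (6) holds.

**Proof of Security.** Views and masks are linear in independent uniform symbols. User $k$ is therefore covered if some assignment of these symbols makes $U_k$ zero and a neighbor's mask nonzero. Unlisted symbols below are zero.

- For $2\le k\le K-2$, set $Y_j=1$ for the integers $j\in[1:K-1]$ of the same parity as $k$. Then $Y_{k\pm1}=0$ and $F_2=\dots=F_{K-2}=0$, while $N_{k-1}\ne0$.
- For $k=0$, set $Y_2=1$. Then $U_0=0$ and $N_1\ne0$.
- For $k\in\{1,K-1\}$, set $Y_1=1$ and $Y_{K-1}=\varepsilon_2\varepsilon_{K-2}$, so that $F_0=0$ and $N_0\ne0$. For $k=1$, also set $Y_3=1$, so that $F_2=0$. For $k=K-1$, also choose $Y_2$ so that $F_{K-2}=0$.

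All $K$ users are covered and $c=K-2$. Lemma 1 gives $R_X=2-2/K$.

**The exceptional case.** Now let $q$ be odd and $K\equiv2\pmod4$, so that $\varepsilon_{K-1}=\varepsilon_1$. Redefine $F_3=F_2+Y_4+Y_2$, and keep the recursion in (8) for all other $j$. Then
$$F_j=Y_j+Y_{j+1}-Y_1+Y_2\qquad(3\le j\le K-2).$$
Using two uniform near key symbols, user $3$ broadcasts $F_3+S_{3,4}$ and $Y_4-Y_2+S_{2,3}$ in place of $F_3$. The formulas for the masks and for $F_0$ are unchanged.

User $4$ decodes $F_3$, and user $2$ decodes its mask sum $\varepsilon_3(Y_4-Y_2)$. The mask sum of user $0$ becomes $\varepsilon_1(Y_1-Y_{K-1})$, and the other expressions are as before. Thus (6) holds.

The assignments above still apply, with two changes. For $k=2$, also set $S_{3,4}=-2$. For even $k\in[4:K-2]$, set $Y_2=-1$ and $S_{2,3}=-2$. All users are covered and $c=K-1$, so $R_X=2-1/K$.

## 5 Converse

*Proof outline:* We measure the new information that enters a set of users. For Theorem 1, we open the ring into a path. Security forces the successive views to depart from a Markov chain by at least $L$ at every interior user. We show that these departures add up, and that their sum must be paid for by the messages and keys that bypass the path. For Theorem 2, we compare the information entering arcs of different lengths, in combinations from which all key entropies cancel.

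### 5.1 Information Entering a Set of Users

Fix a protocol satisfying (1) and (2). For a set $A$ of users, let $\partial A$ be the set of users outside $A$ with a neighbor in $A$. Define
$$d_j(A)=\sum_{t:\,\sigma(t)=j}H(M_t\mid V_A^{t-1}),\qquad f(A)=\sum_{j\in\partial A}d_j(A).$$
A message sent from inside $A$ is a function of the current view of $A$. The chain rule therefore gives
$$H(V_A)=H(Z_A)+f(A).\tag{9}$$
Conditioning reduces entropy, and a set adjacent to $j$ has heard all earlier messages of $j$. Hence
$$d_j(B)\le d_j(A)\le H(X_j)\qquad\text{for }A\subseteq B,\ j\in\partial A.\tag{10}$$

By (1),
$$(V_k,V_{k+1})\ \text{ determines }\ W_{k-1},W_k,W_{k+1},W_{k+2}.\tag{11}$$
An arc missing one or two users thus learns their inputs, which are independent of its initial data. Since $f(A)=H(V_A\mid Z_A)$,
$$f(A)\ge(K-|A|)L\qquad\text{for arcs with }|A|\in\{K-2,K-1\}.\tag{12}$$
Finally, (1), (2) and $K\ge4$ give
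$$H(W_{k-1}\mid V_k)=H(W_{k+1}\mid V_k)=L,\tag{13}$$
$$H(W_{k+1},W_{k+2}\mid V_k)=2L.\tag{14}$$

We repeatedly use the following fact: if $\Theta$ is a function of $(\Phi,\Gamma)$ and also of $(\Psi,\Gamma)$, then $I(\Phi;\Psi\mid\Gamma)\ge H(\Theta\mid\Gamma)$.

### 5.2 Converse for Theorem 1

For $p\in\{K-1,K\}$, define
$$J_p=\sum_{k=1}^{p-1}I\big(V_{k+1};V_{[1:k]}\mid V_k\big).$$

**Lower bound on $J_p$.** For $k\ge2$, the input $W_{k+1}$ is a function of $V_{k+1}$ and, by (11), of $V_{[1:k]}$. By (13), the $k$-th term is at least $L$.

For $k\in\{K-2,K-1\}$, the input $W_{k+2}$ is $W_0$ or $W_1$. By (11), it is a function of $(V_1,V_2)$ and also of $(V_k,V_{k+1})$. For these $k$, (14) shows that the term is at least $2L$. Therefore
$$J_{K-1}\ge(K-2)L,\qquad J_K\ge KL.\tag{15}$$

**Upper bound on $J_p$.** Let $T_k=(S_{k,k+1},X_k,X_{k+1})$. It is a function of $V_k$ and also of $V_{k+1}$, so
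$$H(V_{k+1}\mid V_k)\le H(V_{k+1}\mid T_k)=H(V_{k+1})-H(T_k).$$
The $k$-th term of $J_p$ equals $H(V_{k+1}\mid V_k)-H(V_{k+1}\mid V_{[1:k]})$. Summing over $k$,
$$J_p\le\sum_{k=1}^pH(V_k)-\sum_{k=1}^{p-1}H(T_k)-H(V_{[1:p]}).\tag{16}$$

Expand $H(T_k)$ by the chain rule, with the key first and then the messages in time order. The part of $T_k$ preceding step $t$ is contained in both $V_k^{t-1}$ and $V_{k+1}^{t-1}$. Thus
$$H(T_k)\ge H(S_{k,k+1})+d_k(\{k+1\})+d_{k+1}(\{k\}).\tag{17}$$
By (9) and the independence of the initial variables,
$$H(V_k)=H(Z_k)+d_{k-1}(\{k\})+d_{k+1}(\{k\}),$$
$$\sum_{k=1}^pH(Z_k)-H(V_{[1:p]})=\sum_{1\le i<j\le p}H(S_{i,j})-f([1:p]).$$
Substitute these identities and (17) into (16). All terms belonging to links of the path $1,\dots,p$ cancel, leaving
$$J_p\le d_0(\{1\})+d_{p+1}(\{p\})-f([1:p])+\sum_{\substack{1\le i<j\le p\\ j-i\ge2}}H(S_{i,j}).\tag{18}$$

**Proof of (3).** Take $p=K-1$. By (10), (12), (15) and (18),
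$$(K-1)L\le2H(X_0)+\sum_{\{i,j\}\text{ far},\ 0\notin\{i,j\}}H(S_{i,j}).$$
The same inequality holds with any user in place of $0$. Each far key occurs in $K-2$ of these $K$ inequalities, so their average is (3). ∎

**Proof of (4).** Take $p=K$. The sum in (18) now consists of $S_{0,1}$ and all far keys. By (10) and (15),
$$KL\le H(X_0)+H(X_1)+H(S_{0,1})+KL\,R_{\rm far}.$$
Averaging over the $K$ rotations gives (4). ∎

### 5.3 Converse for Theorem 2

By (10) and (12), $H(X_j)\ge L$ for every $j$, which settles $K=4$. Let $K\ge5$. For $r\in[1:K-1]$, let $\varphi(r)$ be the average of $f(A)/L$ over the $K$ arcs of length $r$. By (10) and (12),
$$\varphi(2)\le\varphi(1)\le2R_X,\qquad\varphi(K-2)\ge2,\qquad\varphi(K-1)\ge1.\tag{19}$$
The next lemma shows that a rate below $2$ forces $\varphi$ to drop. The one after it limits the total drop.

**Lemma 2.** *If $r,s\ge2$ and $r+s=K-1$, then*
$$2-R_X\le\varphi(r)-\varphi(r+1)+\varphi(s)-\varphi(s+1).$$

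*Proof:* Let $A=[1:r]$ and $B=[r+1:K-1]$, and write $A^+=A\cup\{0\}$ and $B^+=B\cup\{0\}$. Let $S_{AB}$ collect the keys with one holder in $A$ and the other in $B$, and put
$$G=(S_{AB},X_r,X_{r+1}).$$
Each of $V_A$ and $V_B$ determines $(G,X_0)$ and, by (11), also $W_0$. Since user $1$ hears $X_0$, (13) gives $H(W_0\mid X_0)=L$. Hence
$$\begin{aligned}L&=H(W_0\mid G,X_0)+I(W_0;G\mid X_0)\\&\le I(V_A;V_B\mid G,X_0)+I(V_0;G\mid X_0)\\&=H(V_A)+H(V_B)-H(V_{A\cup B})+H(V_0)-H(V_0,G)-H(X_0).\end{aligned}\tag{20}$$
The last step uses that $X_0$ is a function of $V_0$; the two terms $H(G,X_0)$ cancel.

The pair $(V_0,G)$ is equivalent to $(Z_0,S_{AB})$ together with the messages of the four distinct users $1,r,r+1,K-1$. The part of $(V_0,G)$ preceding step $t$ is contained in $V_{A^+}^{t-1}$ and also in $V_{B^+}^{t-1}$. Apply the chain rule in time order. For messages from $\partial B^+=\{1,r\}$, enlarge the conditioning to $V_{B^+}^{t-1}$. For messages from $\partial A^+=\{r+1,K-1\}$, enlarge it to $V_{A^+}^{t-1}$. This yields
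$$H(V_0,G)\ge H(Z_0)+H(S_{AB})+f(A^+)+f(B^+).\tag{21}$$

Insert (9) and (21) into (20), and use $H(Z_A)+H(Z_B)-H(Z_{A\cup B})=H(S_{AB})$. All key entropies cancel, and we obtain
$$L+H(X_0)+f(A\cup B)\le f(\{0\})+f(A)-f(A^+)+f(B)-f(B^+).$$
Average over rotations and divide by $L$. By (19), the left side becomes at least $2+R_X$, and the first term on the right becomes at most $2R_X$. ∎

**Lemma 3.** $\ \varphi(3)-\varphi(K-3)\le2R_X-3$.

*Proof:* Let $S=S_{-1,1}$, $C=[2:K-2]$ and $D=C\cup\{0\}$. Since $\partial C=\partial D=\{-1,1\}$, (10) gives $f(C)\ge f(D)$. The variables $S,W_{-1},W_1,Z_D$ are independent. As $|C|\ge2$, (11) shows that $V_D$ determines $W_{-1}$ and $W_1$. Therefore
$$\begin{aligned}f(C)\ge H(V_D\mid Z_D)&\ge I(S,W_{-1},W_1;V_D)\\&=2L+I(S;V_D,W_{-1},W_1)\\&\ge2L+I(S;V_0,W_1).\end{aligned}$$
The pair $(W_1,S)$ is a function of $V_1$ and also of $(V_{-1},V_0)$. By (13) and the preceding bound,
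$$\begin{aligned}I(V_{-1};V_1\mid V_0)&\ge H(W_1,S\mid V_0)\\&=L+H(S)-I(S;V_0,W_1)\\&\ge H(S)+3L-f(C).\end{aligned}\tag{22}$$
On the other hand, $I(Z_{-1};Z_1\mid Z_0)=H(S)$, so (9) gives
$$I(V_{-1};V_1\mid V_0)=H(S)+f(\{-1,0\})+f(\{0,1\})-f(\{0\})-f(\{-1,0,1\}).\tag{23}$$
Comparing (22) with (23) and averaging over rotations,
$$\varphi(3)-\varphi(K-3)\le2\varphi(2)-\varphi(1)-3.$$
By (19), the right side is at most $2R_X-3$. ∎

**Combining the bounds.** For $K=5$, Lemma 3 and (19) give
$$2-2R_X\le\varphi(3)-\varphi(2)\le2R_X-3,$$
so $R_X\ge5/4$. For $K=6$, Lemma 3 reads $0\le2R_X-3$, so $R_X\ge3/2$.

For $K\ge7$, sum Lemma 2 over $r\in[3:K-4]$. The index $s$ ranges over the same set, and both sums telescope. By Lemma 3,
$$(K-6)(2-R_X)\le2\big(\varphi(3)-\varphi(K-3)\big)\le4R_X-6.$$
Thus $(K-2)R_X\ge2K-6$, which is the lower bound in (5). ∎

**Remark 2 (Neighborhood security).** Suppose that only $W_{k-1}$ and $W_{k+1}$ are protected from user $k$. Then (13) still holds, although (14) may fail. Section 5.3 does not use (14), so Theorem 2 is unchanged. Section 5.2 gives $J_p\ge(p-2)L$, so (3) and (4) hold with both right sides replaced by $K-2$. The linear cost of missing far keys therefore persists under this weaker requirement.

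## 6 Conclusion

We determined the exact tradeoff between communication and pairwise keys for interactive secure aggregation over rings when $R_{\rm far}\le1/2$, and the tradeoff up to an additive constant when $R_{\rm far}\le1$. Keys between non-adjacent users decide whether the per-user rate is bounded or linear in $K$. When all pairwise keys are available, interaction improves on the one-round rate $2$ for every $K\ge5$, by an amount of order $1/K$. The exact region for $R_{\rm far}>1/2$ is not settled here. In particular, a gap remains in (5), and we do not know whether the optimal rate depends on the characteristic of the field.
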